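# The Smallest Coreset of a Stochastic Matrix: A Log-Squared Approximation That Is Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang et al. showed how to compute, for a PageRank matrix $A$, a distribution $z$ with $O(1/\varepsilon^2)$ non-zero entries and $\|Az-z\|_2\le\varepsilon$. For a given matrix, the least possible number $k$ of non-zero entries can be much smaller. We determine how close to $k$ a polynomial-time algorithm can get when the error may grow by a constant factor.

For every stochastic matrix and every fixed $\eta>0$, we deterministically compute a distribution with error $(1+\eta)\varepsilon$ and $O(k\log^2(2k))$ non-zero entries. Our main result is a matching lower bound. Under the Gap Exponential Time Hypothesis (Gap-ETH), every deterministic polynomial-time algorithm loses a factor $\Omega(\log^2 k)$, whatever constant factor it is allowed in the error. This holds for PageRank with two weighted links per page and a jump probability that tends to zero. Under the same hypothesis, the best factor for a fixed jump probability $\alpha$ and unrestricted out-degree has order $1/\alpha^2$.

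**Keywords:** Coresets · PageRank · Exit times · Hardness of approximation

## 1 Introduction

**Matrix notation.** We write $[n]=\{1,\dots,n\}$, $I$ for the identity matrix, $e_x$ for a standard basis vector, and $1_S$ for the indicator vector of a set $S$. The principal submatrix of $A$ on $S$ is $A_{SS}$. Vectors are also treated as functions on $[n]$, and inequalities between them hold entrywise.

**Stochastic matrix.** Throughout, $A$ is an $n\times n$ matrix whose columns are probability distributions, and $B=A-I$. A distribution $z$ is an *$\varepsilon$-approximation*, or coreset, if $\|Bz\|_2\le\varepsilon$. Its *size* is its number of non-zero entries. The smallest size of an $\varepsilon$-approximation is denoted by $\mathrm{opt}(\varepsilon)$. Numerical inputs are rational, with $\varepsilon$ specified through $\varepsilon^2$.

**Damping factor.** In a *link matrix* $G$, each column is a distribution or is zero. A node with a zero column is a *sink*. Given a jump probability $\alpha\in(0,1)$ and a positive distribution $v$, the PageRank matrix $\Psi(G,\alpha,v)$ has column $v$ at each sink and column $(1-\alpha)G_{\bullet x}+\alpha v$ at each other node $x$. This is Definition 2 of [15] with damping factor $1-\alpha$.

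**Problem setup.** Lang et al. [15] apply the Frank–Wolfe method to the columns of $B$ and obtain size $O(1/\varepsilon^2)$. This order is necessary for some matrices, such as the one whose entries all equal $1/n$ for large $n$. But their algorithm can also return about $8/\varepsilon^2$ nodes when one node suffices (Section 6). We therefore ask how far the size can be reduced on each input.

**Our result.** Let $k=\mathrm{opt}(\varepsilon)$. For fixed $\eta>0$, we find a $(1+\eta)\varepsilon$-approximation of size $O(k\log^2(2k))$ in deterministic polynomial time. The ratio does not depend on $n$, the degrees or the spectral gap. For PageRank matrices we also find an $\varepsilon$-approximation of size $O(k/\alpha^2)$ (Theorem 1).

Under Gap-ETH, no deterministic polynomial-time algorithm improves the order of either ratio, even if its error may be any constant multiple of $\varepsilon$ (Theorem 2). The constants in the lower bounds depend on the algorithm. The hard instances have weighted links, and those for the $\log^2 k$ bound have $\alpha\to0$.

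The two theorems locate the point at which the bound of [15] can be improved. Whenever
$$\mathrm{opt}(\varepsilon)=o\left(\frac{1}{\varepsilon^2\log^2(1/\varepsilon)}\right),$$
we find a $(1+\eta)\varepsilon$-approximation of size $o(1/\varepsilon^2)$. If the promise has $O(\cdot)$ in place of $o(\cdot)$, this is impossible under Gap-ETH.

**Our techniques.** Up to constant factors in size and error, the best support is the set whose vector of expected exit times has the largest $\ell_2$ norm. The algorithm grows a cluster around each node and merges the best clusters, trimming each one to a level set of the exit time. Trimming loses a factor $\log k$ in exit time, which $\log^2 k$ times as many nodes make up for.

For the lower bound, nodes are cliques of a graph, and following a link deletes a vertex. A large clique gives a set of $k$ nodes that holds the walk for $\Omega(\log k)$ steps. If there is no large clique, an entropy argument shows that the walk contracts an $\ell_q$ norm on every set of the relevant size. Typical exit times are then bounded.

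**Related work.** Besides [15], Anikin et al. [1] apply Frank–Wolfe to PageRank, also with $O(1/\varepsilon^2)$ iterations. Gleich et al. [11] bound the sparsity of seeded PageRank in terms of the degree sequence. These bounds do not compare the output with the optimum for the given input. For general linear systems, such a comparison is hard even within a factor $2^{\log^{1-\gamma}n}$, for any fixed $\gamma>0$, unless NP has randomized quasi-polynomial algorithms [10]. Barriers in terms of the condition number are studied in [18]. We know of no earlier polylogarithmic ratio, or matching lower bound, for stochastic matrices.

Random walks have been used to find small sets of low conductance [21], and exit times to detect subgraphs [2]. Our clusters come from the divisible sandpile of Levine and Peres [17]. Hitting times serve as potentials for deterministic walks in [12], and our trimming rule adapts region growing [16].

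The closest precedent for our lower bound is the work of Braverman et al. [3] on densest subgraphs. They also take partial solutions as nodes and analyze them by conditional entropy. Entropies of randomly ordered cliques appear in the work of Chao and Yu on Turán's theorem [5]. The passage from entropy inequalities to norm inequalities is a known duality [4].

## 2 Preliminaries

The walk defined by $A$ moves from $x$ to $y$ with probability $A_{yx}$. A non-empty set is *closed* if the walk cannot leave it. A set is *transient* if it has no closed subset. For a PageRank matrix, every proper subset of $[n]$ is transient.

**Definition 1 (Exit Time).** *For a transient set $S$, let $\tau_S(x)$ be the expected number of steps until the walk from $x$ is first outside $S$.*

Thus $\tau_S=0$ off $S$ and $\tau_S=1+A^\top\tau_S$ on $S$. The vector $\tau_S$ increases with $S$, and $I-A_{SS}$ has a non-negative inverse. Since $-B^\top\tau_S$ equals $1$ on $S$ and is non-positive elsewhere, every $u\ge0$ satisfies
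$$-\langle\tau_S,Bu\rangle\le\|u\|_1,\quad\text{with equality if $u$ is supported on $S$.}\tag{1}$$

**Lemma 1.** *A distribution $z$ supported on a transient set $S$ has $\|Bz\|_2\ge1/\|\tau_S\|_2$.*

*Proof.* Apply Cauchy–Schwarz to the equality in (1). ∎

**Definition 2 (Gap-ETH [8,19]).** *Gap-ETH states that there are $\delta,\gamma>0$ for which the following problem has no deterministic $O(2^{\gamma r})$-time algorithm. Given a 3-CNF formula with $r$ clauses, distinguish the case that it is satisfiable from the case that at most $(1-\delta)r$ clauses can be satisfied together.*

The weaker Exponential Time Hypothesis (ETH) [13], combined with Dinur's PCP theorem [7], rules out time $2^{r/\log^a r}$ for this problem, for some constants $\delta,a>0$.

Karp's reduction [14] makes a vertex of each occurrence of a literal, and joins non-contradictory occurrences from different clauses. It yields a graph $\Gamma$ with at most $3r$ vertices. In the *yes case*, $\Gamma$ has an $r$-clique. In the *no case*, its clique number is at most $(1-\delta)r$.

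**Fact 1 (Motzkin–Straus [20]).** *In a graph with clique number $\omega$, two independent, identically distributed vertices are adjacent with probability at most $1-1/\omega$.*

Entropy $H$ is measured in nats. We use two standard inequalities [6]. Gibbs' inequality says that $H(X)\le\mathbb E\,\psi(X)$ whenever $\sum_xe^{-\psi(x)}\le1$. Pinsker's inequality says that distributions at relative entropy $\kappa$ have total variation distance at most $\sqrt{\kappa/2}$.

**Outline of Presentation.** Section 3 proves the upper bounds (Theorem 1). Section 4 builds the hard instances, and Section 5 reduces their out-degree to two. Section 6 derives the lower bounds (Theorem 2).

## 3 Algorithm

Our first procedure pushes mass along the walk until no node holds more than a $1/m$ fraction of it.

---
**Algorithm 1** SPREAD. Input: non-zero $y\ge0$, integer $m\ge1$

1. $C\leftarrow\emptyset$, $u\leftarrow0$, $w\leftarrow y$, $\theta\leftarrow\|y\|_1/m$
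2. **while** some $x\notin C$ has $w_x>\theta$ **do**
3. &emsp; $C\leftarrow C\cup\{x\}$
4. &emsp; $u_C\leftarrow u_C+(w_x-\theta)(I-A_{CC})^{-1}e_x$
5. &emsp; $w\leftarrow y+Bu$
6. Output $C,u,w$
---

**Lemma 2.** *Suppose that all sets of at most $m$ nodes are transient. Then the output has $|C|<m$, the vector $u\ge0$ is supported on $C$, and $0\le w\le\|y\|_1/m$. If $y$ is a distribution, then every transient set $S$ satisfies*
$$\langle y,\tau_C\rangle\ge\langle y,\tau_S\rangle-\|\tau_S\|_1/m.\tag{2}$$

*Proof.* The loop maintains $w\ge0$ and $w=\theta$ on $C$. Indeed, Line 4 adds a non-negative vector to $u$. This lowers $w_x$ to $\theta$, preserves $w$ on the rest of $C$, and can only raise $w$ outside $C$. The columns of $B$ sum to zero, so $\|w\|_1=m\theta$. After Line 3, the set $C$ holds more than $|C|\theta$ mass, so $|C|<m$.

For (2), use $-Bu=y-w$ and apply (1) first to $C$ and then to $S$:
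$$\langle y,\tau_C\rangle\ge\langle y-w,\tau_C\rangle=\|u\|_1\ge\langle y-w,\tau_S\rangle\ge\langle y,\tau_S\rangle-\|\tau_S\|_1/m.\qquad∎$$

This gives a converse to Lemma 1.

**Lemma 3.** *Let $S\neq\emptyset$ be transient, and suppose that all sets of at most $m$ nodes are transient. In polynomial time we can find a distribution $z$ of size at most $|S|+m$ with*
$$\|Bz\|_2\le\frac{\sqrt{1+|S|/m}}{\|\tau_S\|_2}.$$

*Proof.* Let $u'=(I-A_{SS})^{-1}\tau_S$, extended by zero. Then $Bu'=y-\tau_S$, where $y\ge0$ vanishes on $S$ and $\|y\|_1=\|\tau_S\|_1$. By (1), $\|u'\|_1=\|\tau_S\|_2^2$.

Obtain $u,w$ from SPREAD$(y,m)$. Then $B(u'+u)=w-\tau_S$. Both $w$ and $\tau_S$ are non-negative, so
$$\|w-\tau_S\|_2^2\le\|\tau_S\|_2^2+\|\tau_S\|_1^2/m\le(1+|S|/m)\|\tau_S\|_2^2.$$
Take $z=(u'+u)/\|u'+u\|_1$. ∎

Since $\tau_S\ge1$ on $S$, taking $|S|=m=\lceil2/\varepsilon^2\rceil$ recovers $\mathrm{opt}(\varepsilon)=O(1/\varepsilon^2)$ for $\varepsilon\le1$. If the transience assumption fails, a small closed set supports an exact solution.

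It remains to find a small set with large exit times. The union of the $k$ best clusters would do, but it may have about $k^2$ nodes. Algorithm 2 trims each cluster so that at least half of the nodes it adds have a large exit time themselves.

---
**Algorithm 2** Input: stochastic matrix $A$, integer $k\ge1$, $\eta\in(0,1/10]$

1. $m\leftarrow\lceil k/\eta\rceil$, $J\leftarrow\lceil\log_2m\rceil$
2. **if** some closed set has at most $9kJ^2/\eta^3$ nodes, output a stationary distribution on it and stop
3. **for** $x\in[n]$: let $C_x$ be the set from SPREAD$(e_x,m)$, and $\ell_x\leftarrow\tau_{C_x}(x)$
4. $X\leftarrow$ the $k$ nodes with largest $\ell_x$
5. $\Lambda\leftarrow(\sum_{x\in X}\ell_x^2)^{1/2}$, $\theta\leftarrow\eta\Lambda/(J\sqrt k)$, $U\leftarrow\emptyset$
6. **for** $x\in X$ **do**
7. &emsp; $f\leftarrow\tau_{U\cup C_x}$, and write $N_j=\{y\in C_x\setminus U:f(y)>j\theta\}$
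8. &emsp; $U\leftarrow U\cup N_j$ for the least $j\ge0$ with $|N_j|\le2|N_{j+1}|$
9. &emsp; **if** $|U|\ge2kJ^2/\eta^2$, leave the loop
10. Output the distribution of Lemma 3 for the set $U$ and the parameter $\lceil|U|/\eta\rceil$
---

**Lemma 4.** *The output has size at most $9kJ^2/\eta^3$. If $\mathrm{opt}(\varepsilon)\le k$, it is a $(1+4\eta)\varepsilon$-approximation.*

*Proof.* Assume that the algorithm passes Line 2. We always have $|U|\le2kJ^2/\eta^2+m\le3kJ^2/\eta^2$. This gives the size bound and shows that all sets used are transient.

Let $S$ be the support of an $\varepsilon$-approximation, with $|S|\le k$. By (2), $\tau_S(x)\le\ell_x+\|\tau_S\|_1/m$. Taking norms over $S$ gives
$$\|\tau_S\|_2\le\Lambda+\sqrt k\,\|\tau_S\|_1/m\le\Lambda+\eta\|\tau_S\|_2.$$
Hence $\Lambda\ge(1-\eta)/\varepsilon$ by Lemma 1.

Consider one iteration. If the chosen $j$ is positive, then $N_{j-1}\ne\emptyset$ and $m>|N_0|\ge2^{j-1}$. So $j\le J$. Let $U'=U\cup N_j$. We have $f\le j\theta$ outside $U'$, so the Markov property at the exit from $U'$ gives
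$$\tau_{U'}\ge f-j\theta.$$
It follows that $\tau_{U'}(x)\ge\ell_x-J\theta$. It also follows that $\tau_{U'}>\theta$ on $N_{j+1}$, which contains at least half of the new nodes. Both bounds persist as $U$ grows.

If the loop ends at Line 9, then $\|\tau_U\|_2^2\ge\theta^2|U|/2\ge\Lambda^2$. Otherwise all of $X$ was processed, and $\|\tau_U\|_2\ge\Lambda-\sqrt kJ\theta=(1-\eta)\Lambda$. In both cases Lemma 3 bounds the error by $\sqrt{1+\eta}\,(1-\eta)^{-2}\varepsilon\le(1+4\eta)\varepsilon$. ∎

**Theorem 1.** *Let $k=\mathrm{opt}(\varepsilon)$ and $\eta\in(0,1]$. In deterministic polynomial time we can compute:*

*(a) for every stochastic matrix, a $(1+\eta)\varepsilon$-approximation of size $O(k\eta^{-3}\log^2(2k/\eta))$;*

*(b) for every PageRank matrix $\Psi(G,\alpha,v)$, an $\varepsilon$-approximation of size $O(k/\alpha^2)$.*

*Proof.* In both parts we try $k=1,2,\dots$ and return the first output that meets the error bound.

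For (a), run Algorithm 2 with $\eta/10$. Line 2 is a computation of strongly connected components. The other steps solve polynomially many linear systems, and comparisons with $j\theta$ can be made after squaring.

For (b), return the exact stationary distribution if $n\le2\lceil8k/\alpha^2\rceil$. Otherwise, extend the set from SPREAD$(v,2k)$ arbitrarily to a set $U$ of $\lceil8k/\alpha^2\rceil$ nodes. Let $S$ be an optimal support and $M=\max_x\tau_S(x)$. Every column of $A$ dominates $\alpha v$, so
$$M\le1+\alpha\langle v,\tau_S\rangle+(1-\alpha)M.$$
By (2), $\langle v,\tau_U\rangle\ge\langle v,\tau_S\rangle-M/2$. Thus each $x\in U$ has $\tau_U(x)\ge1+\alpha\langle v,\tau_U\rangle\ge\alpha M/2$. Therefore $\|\tau_U\|_2^2\ge2kM^2\ge2\|\tau_S\|_2^2\ge2/\varepsilon^2$. Apply Lemma 3 with $m=|U|$. ∎

## 4 Hard Instances

Let $\Gamma=(V,E)$ and $\delta$ be as in Section 2. Let $\beta$ be the reciprocal of an integer, and assume $r\ge\beta^{-10}$. All estimates below hold once $\beta$ is small enough in terms of $\delta$ alone. Put $q=\beta^{-4}$.

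Inside an $r$-clique, a set of $t-1$ vertices has $r-t+1$ extensions. The next lemma says that in the no case, a deleted vertex is strictly easier to predict than this.

**Lemma 5.** *Assume the no case, and let $\beta r/2\le t\le\beta r$. Let $Q$ be a random $t$-clique with $H(Q)\le\ln\binom rt+\beta^3r$, and let $X$ be uniform in $Q$. There is a function $\psi(Q',x)$, defined for $(t-1)$-sets $Q'$ and vertices $x$, such that:*

1. *$\sum_xe^{-\psi(Q',x)}\le1$ for every $Q'$;*
2. *all values of $\psi$ lie in one interval of length $1/\beta$;*
3. *$\mathbb E\,\psi(Q\setminus\{X\},X)\le\ln(r-t+1)-\beta^2$.*

*Proof.* Let $X_1,\dots,X_t$ be a uniformly random ordering of $Q$, and let $h_j=H(X_j\mid X_{<j})$. By exchangeability, $h_j-h_{j+1}$ is the mutual information of $X_j$ and $X_{j+1}$ given $X_{<j}$.

Given $X_{<j}$, these two vertices have the same law and are always adjacent. Under the product of their laws, they are adjacent with probability at most $1-1/\omega$ by Fact 1, where $\omega\le(1-\delta)r$. A distribution supported on an event of reference probability $p$ has relative entropy at least $-\ln p$. Hence
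$$h_j-h_{j+1}\ge-\ln(1-1/\omega)\ge(1+\delta)/r.$$

Put $\ell=\lceil\beta^4r\rceil$ and $i=t-\ell$. By the chain rule,
$$\begin{aligned}
ih_i+(1+\delta)\frac{i(i-1)}{2r}&\le H(X_1,\dots,X_i)\le H(Q)+\ln\frac{t!}{\ell!}\\
&\le\beta^3r+t\ln r-\frac{t(t-1)}{2r}-\ell\ln\frac\ell e.
\end{aligned}$$
Use $t(t-1)\ge i(i-1)$ and divide by $i$ to get
$$h_i\le\ln r-\Big(1+\frac\delta2\Big)\frac{i-1}r+\frac{\beta^3r+\ell\ln(er/\ell)}{i}.$$
Here $i\ge\beta r/3$ and $\ell\ln(er/\ell)\le\beta^3r$, so the last term is at most $6\beta^2$. Also $(i-1)/r\ge t/r-3\beta^4$ and $\ln(r-t+1)\ge\ln r-t/r-\beta^2$. Therefore
$$h_i\le\ln(r-t+1)-\delta\beta/4+8\beta^2\le\ln(r-t+1)-3\beta^2.\tag{3}$$

For an $(i-1)$-set $R$, let $\mu_R$ be the law of $X_i$ given $\{X_1,\dots,X_{i-1}\}=R$. If this event has probability zero, let $\mu_R$ be uniform on $V$. Given both $Q$ and $R$, the vertex $X_i$ is uniform among $\ell+1$ vertices, so $\mu_R\le1/\ell$. Define
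$$\tilde\mu_R=(1-\beta^2)\mu_R+\frac{\beta^2}{|V|},\qquad\psi(Q',x)=\mathop{\mathbb E}_{R}\ \ln\frac1{\tilde\mu_R(x)},$$
where $R$ is a uniform $(i-1)$-subset of $Q'$.

Jensen's inequality gives property 1. We have $\beta^2/(3r)\le\tilde\mu_R\le1/\ell$, and $\ln(3/\beta^6)\le1/\beta$, which gives property 2. When $Q'=Q\setminus\{X\}$, the pair $(R,X)$ has the law of $(\{X_1,\dots,X_{i-1}\},X_i)$. The order of the first $i-1$ vertices carries no information about $X_i$. So the expectation in property 3 is at most $h_i-\ln(1-\beta^2)\le h_i+2\beta^2$, and (3) completes the proof. ∎

A walk conditioned to stay in a set need not delete a uniform vertex. Property 2 limits what it can gain from this.

**Lemma 6.** *Assume the no case, and let $\beta r/2\le t\le\beta r$. Let $\mathcal F$ be a family of at most $e^{\beta^3r}\binom rt$ cliques of size $t$. For a function $g\ge0$ on $(t-1)$-cliques, put $f(Q)=\frac1t\sum_{x\in Q}g(Q\setminus\{x\})$. Then*
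$$\sum_{Q\in\mathcal F}f(Q)^q\le e^{-\beta^2/2}\,\frac{r-t+1}t\sum_{Q'}g(Q')^q.$$

*Proof.* Call the two sums $Z_f$ and $Z_g$, and assume $Z_f>0$. Draw $Q\in\mathcal F$ with probability $f(Q)^q/Z_f$. Then draw $Y\in Q$ with probability $g(Q\setminus\{Y\})/(tf(Q))$, and set $Q'=Q\setminus\{Y\}$. For $X$ uniform in $Q$, the relative entropy of $(Q,Y)$ with respect to $(Q,X)$ is
$$\kappa=\ln t-H(Y\mid Q)=\mathbb E\ln g(Q')-\mathbb E\ln f(Q).$$

We have $\ln Z_f=H(Q)+q\,\mathbb E\ln f(Q)$. Gibbs' inequality gives $\ln Z_g\ge H(Q')+q\,\mathbb E\ln g(Q')$. The pairs $(Q,Y)$ and $(Q',Y)$ determine each other, so
$$\ln\frac{Z_f}{Z_g}\le H(Q)-H(Q')-q\kappa=H(Y\mid Q')-\ln t-(q-1)\kappa.$$
Since $H(Q)\le\ln|\mathcal F|$, Lemma 5 applies to $Q$. The inequalities of Gibbs and Pinsker give
$$H(Y\mid Q')\le\mathbb E\,\psi(Q',Y)\le\ln(r-t+1)-\beta^2+\beta^{-1}\sqrt{\kappa/2}.$$
Finally, $\beta^{-1}\sqrt{\kappa/2}-(q-1)\kappa\le1/(8\beta^2(q-1))\le\beta^2/2$. ∎

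**The construction.** Set
$$T=\lfloor\beta r\rfloor,\qquad L=\lfloor\beta^5r\rfloor,\qquad W=r\binom rT,\qquad K=r^6W.$$
For $T-L\le t\le T$, let $M_t=\lceil W/\binom rt\rceil$. Then
$$W\le M_t\binom rt\le\Big(1+\frac1r\Big)W,\qquad K\le r^7\Big(\frac2\beta\Big)^L\binom rt\le e^{\beta^3r}\binom rt.\tag{4}$$

The nodes at *level* $t$ are the pairs $(Q,a)$, where $Q$ is a $t$-clique and $a\in[M_t]$. The nodes at level $T-L$ are sinks. At every higher level, the link matrix $G$ is defined by two independent random choices:

- Delete a uniform vertex of $Q$.
- Choose a uniform point of $[\frac{a-1}{M_t},\frac a{M_t})$, and replace $a$ by the index $a'$ of the interval $[\frac{a'-1}{M_{t-1}},\frac{a'}{M_{t-1}})$ that contains it.

We also add $2r^2K$ isolated sinks, and take $v$ to be uniform.

Let $\pi(a,a')$ be the transition probability of the second choice. Then $\sum_a\pi(a,a')=M_t/M_{t-1}$. By (4), this ratio is within a factor $1+1/r$ of $t/(r-t+1)$. So each out-degree is at most $t(M_{t-1}/M_t+2)\le4r$. A clique has at most $3r$ extensions, so each row of $G$ sums to at most $(3r/t)M_t/M_{t-1}\le12$.

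**Lemma 7.** *In the no case, let $F$ be a set of at most $K$ nodes. If $g,p\ge0$, the vector $g$ vanishes off $F$, and $g\le p+G^\top g$ on $F$, then $\|g\|_q\le\beta^{-7}\|p\|_q$.*

*Proof.* Fix a level $t>T-L$, and let $\mathcal F$ consist of the cliques occurring in $F$ at that level. By (4), Lemma 6 applies to $\mathcal F$ and each function $g(\cdot,a')$. Together with Jensen's inequality for $\pi(a,\cdot)$, it gives
$$\sum_{Q\in\mathcal F,\,a}(G^\top g)(Q,a)^q\le\frac{M_t}{M_{t-1}}\,\frac{r-t+1}t\,e^{-\beta^2/2}\sum_{Q',a'}g(Q',a')^q.$$
The factor on the right is at most $(1+1/r)e^{-\beta^2/2}\le e^{-\beta^2/3}$. Sum over the levels and take $q$-th roots. The restriction of $G^\top g$ to $F$ then has norm at most $e^{-\beta^6/3}\|g\|_q\le(1-\beta^7)\|g\|_q$. The triangle inequality finishes the proof. ∎

Next we account for jumps. For an acyclic link matrix $\hat G$, define $\sigma_S$ by $\sigma_S=1+\hat G^\top\sigma_S$ on $S$ and $\sigma_S=0$ elsewhere. This is the exit time of the *link walk*, which never jumps and is killed after visiting a sink.

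**Lemma 8.** *Let $\hat G$ be acyclic, with $n\ge2r^2K$ nodes and at most $r^2$ nodes on any path. Let $A=\Psi(\hat G,\alpha,v)$ with $v$ uniform, and let $|S|\le K$.*

1. *We have $\tau_S\le2\sigma_S$.*
2. *If every path from $x$ to a sink lies in $S$ and has at least $\ell$ nodes, then $\tau_S(x)\ge\frac12\min(\ell,1/\alpha)$.*

*Proof.* Put $\bar\tau=\langle v,\tau_S\rangle$. On $S$ we have $\tau_S\le1+\bar\tau+\hat G^\top\tau_S$. Induction from the sinks gives $\tau_S\le(1+\bar\tau)\sigma_S$. Averaging gives $\bar\tau\le(1+\bar\tau)r^2K/n\le(1+\bar\tau)/2$, so $\bar\tau\le1$.

For part 2, the walk makes no jump in its first $j<\ell$ steps with probability $(1-\alpha)^j$. Hence $\tau_S(x)\ge(1-e^{-\alpha\ell})/\alpha\ge\frac12\min(\ell,1/\alpha)$. ∎

**Lemma 9.** *Let $\alpha\in(0,1)$, $L_\alpha=\min(L,1/\alpha)$ and $\varepsilon^{-2}=WLL_\alpha^2/64$. For $A=\Psi(G,\alpha,v)$ and $\rho\ge1$:*

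- *in the yes case, $\mathrm{opt}(\varepsilon)\le512/(\varepsilon L_\alpha)^2$;*
- *in the no case, every $\rho\varepsilon$-approximation has size at least $\beta^{14}/(2\rho\varepsilon)^2$.*

*Proof.* In the yes case, fix an $r$-clique, and let $S$ consist of all nodes $(Q,a)$ with $Q$ inside it. No link leaves $S$, and $|S|\le4WL$ by (4). At least $WL/2$ nodes of $S$ have level at least $T-L/2$. By Lemma 8, each of them has exit time at least $L_\alpha/4$. Thus $\|\tau_S\|_2^2\ge2/\varepsilon^2$. Lemma 3 with $m=|S|$ gives $\mathrm{opt}(\varepsilon)\le8WL$, which is the stated bound.

In the no case, let $S$ be the support of a $\rho\varepsilon$-approximation. Since $K\ge\varepsilon^{-2}$, we may assume $|S|\le K$. Lemma 7 with $p=1_S$ gives $\|\sigma_S\|_q\le\beta^{-7}|S|^{1/q}$. By Lemma 8 and Hölder's inequality, $\|\tau_S\|_2\le2\beta^{-7}\sqrt{|S|}$. Now apply Lemma 1. ∎

## 5 Sparse Instances

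The graphs that motivate [15] have only a few links per page. We now preserve the gap while reducing the out-degree to two.

**Fact 2 (Alias method [22]; see [9]).** *A distribution on at most $b$ outcomes is the average of $b$ distributions on at most two outcomes each. These can be computed in polynomial time.*

Choose $b=2^{D-1}$ with $4r\le b<8r$. Call the nodes of $G$ *original*. Make each original non-sink $x$ the root of a complete binary tree with $D$ levels and $b$ leaves. Internal nodes link to their two children with probability $1/2$ each. The leaves link to original nodes according to Fact 2, applied to $G_{\bullet x}$.

Call the resulting matrix $G'$. Its link walk, observed at the original nodes, is the link walk of $G$. Its paths have at most $LD+1\le r^2$ nodes, so Lemma 8 applies.

**Lemma 10.** *Let $\alpha=1/(LD)$ and $\varepsilon^{-2}=WbL^3D^2/256$. For $A=\Psi(G',\alpha,v)$, with $v$ uniform, and $\rho\ge1$:*

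- *in the yes case, $\mathrm{opt}(\varepsilon)\le2^{12}/(\varepsilon LD)^2$;*
- *in the no case, every $\rho\varepsilon$-approximation has size at least $\beta^{14}/(8\rho\varepsilon D)^2$.*

*Proof.* In the yes case, let $S$ be the set from Lemma 9 together with its trees. Then $|S|\le8WLb$. Its trees at levels at least $T-L/2$ have at least $WLb/2$ leaves. Every path from such a leaf to a sink has at least $(L/2-1)D\ge LD/4$ nodes, so the leaf has exit time at least $LD/8$. Hence $\|\tau_S\|_2^2\ge2/\varepsilon^2$. Lemma 3 gives $\mathrm{opt}(\varepsilon)\le16WLb$, which is the stated bound.

In the no case, we again have $K\ge\varepsilon^{-2}$, so consider a support $S$ with $|S|\le K$. For an original non-sink $x$, define two quantities for the link walk from $x$:

- $p(x)$ is the probability that it stays in $S$ throughout the tree of $x$;
- $g(x)$ is the contribution to $\sigma_S(x)$ of the nodes visited after that tree.

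Both are set to zero at sinks, and both vanish off $S$.

The value $p(x)$ is at most the fraction of the leaves of $x$ that lie in $S$. Thus $\|p\|_q^q\le\|p\|_1\le|S|/b$. At every original node we have $\sigma_S\le D+g$, and so $g\le Dp+G^\top g$. Lemma 7 gives
$$\|g\|_q\le\beta^{-7}D\,(|S|/b)^{1/q}.$$

For a tree node $y$, let $\bar g(y)$ be the expected value of $g$ at the next original node. Then $\sigma_S(y)\le2D+\bar g(y)$. The walk from a root is uniform on each level of its tree. By Jensen's inequality and the bound on the row sums of $G$,
$$\sum_y\bar g(y)^q\le2b\sum_x\big(G^\top(g^q)\big)(x)\le24b\,\|g\|_q^q.$$
Since $\sigma_S\le1$ at sinks, we obtain
$$\|\sigma_S\|_q\le(2+24^{1/q}\beta^{-7})D|S|^{1/q}\le4\beta^{-7}D|S|^{1/q}.$$
By Lemma 8 and Hölder's inequality, $\|\tau_S\|_2\le8\beta^{-7}D\sqrt{|S|}$. Lemma 1 completes the proof. ∎

## 6 Results

We can now state the lower bound. Since $\mathrm{opt}(\varepsilon)=O(1/\varepsilon^2)$, part (a) matches Theorem 1(a). Part (b) is the threshold from the introduction, and part (c) matches Theorem 1(b).

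**Theorem 2.** *Fix $\rho\ge1$ and a deterministic polynomial-time algorithm that, given $(G,\alpha,\varepsilon)$, returns a $\rho\varepsilon$-approximation for $\Psi(G,\alpha,v)$ with $v$ uniform. Write $\mathrm{out}$ for the size of its output. Under Gap-ETH there are $c_1,c_2>0$, depending on $\rho$ and the algorithm, such that each of the following holds on an infinite sequence of inputs with $\varepsilon\to0$.*

*(a) The out-degree is at most two, $\alpha\to0$, and $\mathrm{out}\ge c_1\log^2(1/\varepsilon)\cdot\mathrm{opt}(\varepsilon)$.*

*(b) The out-degree is $O(\log n)$, $\alpha\to0$, and*
$$\mathrm{out}\ge\frac{c_1}{\varepsilon^2}\qquad\text{while}\qquad\mathrm{opt}(\varepsilon)\le\frac{c_2}{\varepsilon^2\log^2(1/\varepsilon)}.$$

*(c) The out-degree is $O(\log n)$, $\alpha$ is any prescribed rational in $(0,1)$, and $\mathrm{out}\ge c_1\alpha^{-2}\,\mathrm{opt}(\varepsilon)$. The constant $c_1$ does not depend on $\alpha$.*

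*Under ETH alone, (a) holds with $c_1$ replaced by $(\log\log(1/\varepsilon))^{-O(1)}$.*

*Proof.* Both $G$ and $G'$ have at most $r^{O(1)}\binom{3r}TW=2^{O(\beta\log(1/\beta)r)}$ nodes. Building either matrix and running the algorithm therefore takes time $2^{O(\beta\log(1/\beta)r)}$, with an implied constant independent of $\beta$. Fix $\beta$ so small that this is $O(2^{\gamma r})$.

Consider the test that accepts a formula when $\mathrm{out}$ is below the no-case bound of Lemma 9, or of Lemma 10 for $G'$. It rejects every no instance. By Gap-ETH it must also reject infinitely many yes instances. On these, $\mathrm{out}$ obeys the no-case lower bound and $\mathrm{opt}(\varepsilon)$ obeys the yes-case upper bound.

In both lemmas, $\Omega(\beta r)\le\ln(1/\varepsilon)\le r$. Hence $\varepsilon\to0$ and $L\ge\frac12\beta^5\ln(1/\varepsilon)$. Lemma 10 gives
$$\frac{\mathrm{out}}{\mathrm{opt}(\varepsilon)}\ge\frac{\beta^{14}L^2}{2^{18}\rho^2}\ge\frac{\beta^{24}}{2^{20}\rho^2}\ln^2(1/\varepsilon),\tag{5}$$
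which proves (a). Lemma 9 with $\alpha=1/L$ proves (b). With $\alpha$ fixed it proves (c), because $L_\alpha=1/\alpha$ for large $r$. In these two parts the out-degree is at most $4r=O(\log n)$, since $n\ge2^T$.

Under ETH, take $\beta=1/\lceil\log^{a+1}r\rceil$, with $a$ as in Section 2. For large $r$ the test runs in time at most $2^{r/\log^ar}$, so the same argument applies. Now $\log\log(1/\varepsilon)=\Theta(\log r)$, and (5) gives the claim. ∎

**Comparison with Frank–Wolfe.** The algorithm of [15] has no guarantee in terms of $\mathrm{opt}(\varepsilon)$. Let each node of $[n-1]$ link uniformly to all of $[n-1]$, and let node $n$ link to itself. Take $v$ uniform and $\alpha\le\varepsilon$. Then $e_n$ is an $\varepsilon$-approximation, so $\mathrm{opt}(\varepsilon)=1$.

Let $p$ be the common value of the first $n-1$ columns of $A$. The algorithm starts at node $1$. At a distribution $y$ on $[n-1]$, it selects the $i$ that minimizes $\langle B_{\bullet i},By\rangle$. For $i<n$ this score is $\|p\|_2^2-2p_1+y_i$, which is at most $-1/n$ when $y_i=0$. For $i=n$ it is $-\alpha^2/n$. So for large $n$, each of the $\lceil8/\varepsilon^2-1\rceil$ iterations selects a new node. On the same input, Theorem 1(a) with fixed $\eta$ returns $O(1)$ nodes.
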